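# Super-resolution from a single isophote: rigidity of the level sets of Gaussian sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overexposed or thresholded image of a cluster of point sources shows only the outline of a bright spot. We prove that, under Gaussian blur in dimension at least two, an arbitrarily small piece of this outline determines the number, positions and relative intensities of the sources, however close they are, provided there are at least two. Uniqueness always holds among compactly supported measures. It holds among all finite measures unless the associated real exponential sum is a perfect power, and this exception is real. We also find all ambiguities caused by an unknown width of the blur, and show that one bit per scattered sample determines the grey-scale image with an error linear in the mesh norm and the noise. The main step is to count the irreducible components of the complex curve on which an exponential sum equals the exponential of a quadratic form.

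## 1. Introduction

A bright star saturates the detector that records it, and what remains is a uniformly bright spot. The boundary of the spot is an *isophote*, a curve on which the blurred light has constant intensity. The same loss of information occurs by design when a microscope image is reduced to a binary mask. If the spot is produced by several sources well inside the resolution barrier, its outline is a nearly circular oval, and one would expect it to reveal little about them.

Chui and Mhaskar [3] model the image of a measure $\tau$ on $\mathbb R^q$, after scaling, by

$$G_\tau(x)=\int\exp(-|x-y|^2)\,d\tau(y),\tag{1.1}$$

where $\tau$ is a finite combination of point masses plus a perturbation of bounded variation. They observe that

$$G_\tau(x)=e^{-|x|^2}f_\tau(x),\qquad f_\tau(x)=\int e^{2y\cdot x-|y|^2}\,d\tau(y),\tag{1.2}$$

so that locating point sources is the same problem as separating a real exponential sum. Their algorithm first sharpens the image and then thresholds it. We ask what survives if the thresholding comes first:

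*Does one level set of the unsharpened image determine the source?*

For one point source it does not, since a luminous ring also has circular isophotes. We show that for two or more it does. There is one exception, which is illustrated by the identity

$$e^{-|x-a|^2}+2e^{-|a|^2}e^{-|x|^2}+e^{-|x+a|^2}=\left(e^{-|x-a|^2/2}+e^{-|x+a|^2/2}\right)^2.\tag{1.3}$$

The three point sources on the left have exactly the same isophotes as two sources of positive size. We prove that perfect powers such as (1.3) are the only cause of non-uniqueness.

The closest earlier work known to us concerns band-limited images. Curtis, Shitz and Oppenheim [4] showed that a planar band-limited signal is determined by its threshold crossings under an irreducibility hypothesis on its entire extension; see also [13]. The passage from a real level curve to a complex one is taken from this work. However, Gaussian sums are not band-limited, and irreducibility, which is a hypothesis there, is what has to be proved here. Irreducibility theorems for other classes of entire functions appear in [10].

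For Gaussian blur, the uniqueness theorems of Yuille and Poggio [12] and of Allen and Kon [1] use level or zero crossings at infinitely many widths. We treat a narrower class of sources, but use one width, one level, and an arbitrarily small piece of the level set. Results on super-resolution without separation, such as [5, 11], use the values of the image and the positivity of the source. We use neither.

The results are stated in Section 2. Section 3 collects preliminary material, Section 4 contains the proofs, and Section 5 describes some applications.

## 2. Main results

Throughout, $q\ge2$ and all measures are finite and real. We write $Q(z)=z_1^2+\dots+z_q^2$ for $z\in\mathbb C^q$. Every $G_\tau$ extends to an entire function, and

$$|G_\tau(z)|\le\|\tau\|\,e^{|\operatorname{Im}z|^2}.\tag{2.1}$$

If $\tau$ has compact support, then $G_\tau=e^{-Q}f_\tau$ and $|f_\tau(z)|\le Ke^{K|\operatorname{Re}z|}$.

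**Constant convention.** The letter $K$ denotes positive constants that may change from line to line. They may depend on the measures and functions fixed in the argument at hand.

### 2.1 Rigidity of isophotes

**Definition 2.1.** A measure $\tau$ is *admissible* if it has one of the following forms, with distinct points $x_\ell$ and non-zero real $a_\ell$.

- **(A)** $\tau=\sum_{\ell=1}^La_\ell\delta_{x_\ell}$ with $L\ge2$.
- **(B)** $\tau=a_1\delta_{x_1}+a_2\delta_{x_2}+\tau_c$, where $\tau_c$ is compactly supported in an open half-space whose boundary contains $x_1$ and $x_2$.

The *index* $m(\tau)$ is the largest integer $m$ such that $f_\tau$ is the $m$-th power of an entire function.

In (B), the perturbation $\tau_c$ need not be small. The index is finite because $f_\tau$ has zeros: otherwise it would be the exponential of an affine function, and $\tau$ would be a single point mass.

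By Lemma 3.1 below, measures of type (B) have index 1. This includes every measure of type (A) with no three collinear sources. The same lemma provides an entire function $G_0$, real on $\mathbb R^q$, with $G_0^{m(\tau)}=\pm G_\tau$.

In the next two theorems, $\tau$ is admissible, $m=m(\tau)$, $c\ne0$, and $B$ is any open ball in which $G_\tau-c$ changes sign. We put

$$\Gamma=\{x\in B: G_\tau(x)=c\}.$$

**Theorem 2.1.**

(a) *Let $m=1$. If $\sigma$ is any finite measure on $\mathbb R^q$ such that $G_\sigma$ is constant on $\Gamma$, then $\sigma$ is a scalar multiple of $\tau$. In particular, $G_\sigma=c$ on $\Gamma$ implies $\sigma=\tau$.*

(b) *Let $m\ge2$, and suppose that $G_\tau$ has no zero in $B$. Then there is an absolutely continuous finite measure $\sigma$ with $G_\sigma=c$ on $\Gamma$.*

The extra assumption in (b) holds if $\tau$ is positive or $B$ is small.

Next we allow the competing image to have a different width, that is, to be $\int e^{-\kappa|x-y|^2}d\sigma(y)$ with $\sigma$ compactly supported. Such a function has the form $e^{-\kappa Q}\varphi$, where $\varphi$ is entire of exponential type: $|\varphi(z)|\le Ke^{K|z|}$.

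**Theorem 2.2.** *Let $\kappa>0$, and let $\varphi\not\equiv0$ be entire of exponential type. If $F=e^{-\kappa Q}\varphi$ is constant on $\Gamma$, then $\kappa m$ is an integer and $F$ is a scalar multiple of $G_0^{\kappa m}$.*

*In particular, whatever the index, a compactly supported measure $\sigma$ with $G_\sigma$ constant on $\Gamma$ is a scalar multiple of $\tau$.*

Thus, when $m=1$, the set $\Gamma$ also determines the width of the blur. It is the largest width for which $\Gamma$ lies in an isophote of a non-zero compactly supported source.

Both theorems rest on the following result.

**Theorem 2.3.** *Let $q=2$, let $\tau$ be admissible, and let $c\neq0$. The curve*

$$\Sigma=\{z\in\mathbb C^2: f_\tau(z)=c\,e^{Q(z)}\}$$

*has exactly $m(\tau)$ irreducible components, and $G_\tau-c$ vanishes to order one along each of them.*

**Remark 2.1.** There are no exceptional non-zero levels. The level $c=0$ must be excluded, since $f_\tau$ can be multiplied by another exponential sum. The case $q=1$ must be excluded, since $\Gamma$ is then finite. Some restriction on the source is also needed, as radial measures show. We do not classify the general extended sources for which rigidity holds.

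### 2.2 Discretization

Fix $c\ne0$ and an open ball $B$. Let $\mathcal C\subset B$ be a finite set with mesh norm $\delta=\sup_{x\in B}\operatorname{dist}(x,\mathcal C)$. The data are signs $b_y\in\{-1,1\}$, $y\in\mathcal C$. We call $\sigma$ *$\epsilon$-consistent* with the data if

$$b_y\,(G_\sigma(y)-c)\ge-\epsilon,\qquad y\in\mathcal C .$$

If the signs are obtained by thresholding $G_\tau+\mathcal E$ at the level $c$, and $|\mathcal E|\le\epsilon$, then $\tau$ is $\epsilon$-consistent.

Let $\mathcal M$ be the set of combinations of at most $L$ point masses in a fixed closed ball, with total variation at most $M$. This set is weak-$*$ compact.

**Theorem 2.4.** *Let $\mathcal K\subset\mathcal M$ be weak-$*$ closed. Suppose that every $\tau\in\mathcal K$ has at least two atoms and that $G_\tau-c$ changes sign in $B$. There is a constant $A$, independent of $\mathcal C$ and $\epsilon$, such that if $\tau\in\mathcal K$ and $\sigma\in\mathcal M$ are $\epsilon$-consistent with the same data, then*

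$$\sup_{x\in\mathbb R^q}|G_\tau(x)-G_\sigma(x)|\le A(\delta+\epsilon).\tag{2.2}$$

**Remark 2.2.** Sources in $\mathcal K$ may collide and intensities may tend to zero, as long as every limit keeps two atoms and a sign change. By (2.2), every stability estimate on $\mathcal M$ in terms of the uniform distance between images applies to one-bit data, with noise level $A(\delta+\epsilon)$. Our constant $A$ comes from compactness and is not explicit, and we do not give an efficient algorithm for finding a consistent $\sigma$.

## 3. Background

We use the following standard facts about analytic sets [2]. The zero set of a non-constant entire function on $\mathbb C^2$ is a locally finite union of irreducible curves. These are non-compact, and the maximum principle holds on them. A path in the zero set along which the gradient does not vanish stays in one component. An entire function that vanishes on an infinite bounded subset of an irreducible curve vanishes on the whole curve. On $\mathbb C^q$, divisibility of entire functions and the existence of entire $n$-th roots are decided by the orders of vanishing along the components.

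From one-variable theory [7] we use the Phragmén–Lindelöf theorem, the Blaschke condition, and the fact that an entire quotient of functions of order at most 2 has order at most 2. We also recall that a holomorphic function $g$ with non-negative real part in $\operatorname{Re}u>0$ satisfies

$$|g(u)|\le 2|g(1)|\,\frac{(1+|u|)^2}{\operatorname{Re}u}.\tag{3.1}$$

Part (b) of the next lemma goes back, in one variable, to Ritt [9].

**Lemma 3.1.**

(a) *A measure of type (B) has index 1.*

(b) *If $\tau$ has type (A) and index $m$, then $f_\tau=\pm h^m$ for a finite real exponential sum $h$.*

We take $G_0=G_\tau$ in case (a), and $G_0=e^{-Q/m}h$ in case (b).

*Proof.* (a) Let $\theta$ be the outward unit normal of the half-space. As $t\to+\infty$, the functions

$$s\mapsto e^{-2t\theta\cdot x_1}f_\tau\big(t\theta+s(x_1-x_2)\big)$$

converge locally uniformly to a two-term exponential sum, which has simple zeros. By Hurwitz's theorem, the restriction of $f_\tau$ to some line has a simple zero.

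(b) Let $h^m=f_\tau$. Then $\overline{h(\bar z)}$ is a constant multiple of $h(z)$. After multiplying by a unimodular constant, we may assume that $h$ is real on $\mathbb R^q$ and $h^m=\pm f_\tau$.

Choose a vertex of the convex hull of the sources. In the tube where its term of $f_\tau$ exceeds the sum of the moduli of the others, the binomial series gives $h=\sum c_\lambda e^{\lambda\cdot z}$. The exponents $\lambda$ are real, and each bounded set contains finitely many of them.

The coefficient $c_\lambda$ is the mean value of $h(x+iy)e^{-\lambda\cdot(x+iy)}$ over $y\in\mathbb R^q$. Since $|h(z)|\le Ke^{K|\operatorname{Re}z|}$, Cauchy's theorem shows that this mean is the same for all $x\in\mathbb R^q$. Hence $|c_\lambda|\le K\inf_xe^{K|x|-\lambda\cdot x}$, which is zero for $|\lambda|>K$. ∎

The restriction of $G_\tau$ to an affine 2-plane $E\subset\mathbb R^q$ is the planar image of a measure $\tau_E$, namely the orthogonal projection onto $E$ of $e^{-\operatorname{dist}(y,E)^2}d\tau(y)$. This allows a reduction to $q=2$.

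**Lemma 3.2.** *Let $\tau$ be admissible, and let $G_\tau-c$ change sign in $B$. Fix $p\in B$ with $G_\tau(p)\notin\{0,c\}$. There is a family $\mathcal O$ of planes through $p$ such that:*

1. *the union of these planes has non-empty interior;*
2. *for $E\in\mathcal O$, the measure $\tau_E$ is admissible and $G_\tau-c$ changes sign in $E\cap B$;*
3. *if $m(\tau)=1$, the planes with $m(\tau_E)=1$ are dense in $\mathcal O$.*

*Proof.* Let $B_-$ be the open subset of $B$ where $G_\tau-c$ has the sign opposite to that at $p$.

For type (B), let $\theta$ be the normal of the half-space. Take the planes $p+\operatorname{span}(\theta,p'-p)$ with $p'\in B_-$ and $(p'-p)\cdot(x_1-x_2)\ne0$. Each $\tau_E$ has type (B), and hence index 1.

For type (A), take all planes through $p$ that meet $B_-$ and onto which the sources have distinct projections. This is a non-empty open family, so 1 and 2 hold.

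Let $m(\tau)=1$ and $n\ge2$. By Montel's theorem, the planes on which $f_\tau$ is the $n$-th power of an entire function form a closed set. Suppose that this set has an interior point. Expand a branch of $f_\tau(p+z)^{1/n}$ near $z=0$ in homogeneous polynomials $h_k(z)$. For all $v$ in some real cube, $\sum h_k(v)t^k$ is an entire function of $t$ bounded by $Ke^{K|t|}$. Thus $|h_k|\le(K/k)^k$ on the cube for $k\geq1$.

By Chebyshev's growth inequality in each variable, the same bound holds on the unit polydisc with another $K$. So the branch is entire, contrary to $m(\tau)=1$. Baire's theorem now gives 3. ∎

## 4. Proofs

Until the end of Lemma 4.6, we assume that $q=2$, $\tau$ is admissible and $c\ne0$. We write $G=G_\tau$, $f=f_\tau$ and $\Sigma=\{z\in\mathbb C^2:G(z)=c\}$.

A suitable complex line meets $\Sigma$ in a sequence of points $P_k$, indexed by the branches of $\log G$. We show that every component of $\Sigma$ contains infinitely many of these points. We then show that going around a zero of $G$ of order $\mu$ joins $P_k$ to $P_{k+\mu}$.

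An *edge* of a measure of type (A) is a side of the convex hull of the sources, together with its outward normal. A segment counts as having two sides. For type (B), the only edge we use is $[x_1,x_2]$.

Given an edge, apply a rigid motion that puts one endpoint at the origin, the edge on the negative second axis, and the outward normal at $(1,0)$. Divide $\tau$ and $c$ by the mass at the origin. In these *edge coordinates* $z=(u,s)$,

$$G=e^{-u^2-s^2}\big(f_0(s)+r(u,s)\big),\qquad f_0(s)=1+\sum_j\gamma_je^{-\beta_js},\tag{4.1}$$

where $f_0$ is a non-constant finite sum with all $\beta_j>0$. For some $a,b>0$,

$$|r(u,s)|\le b\,e^{-a\operatorname{Re}u+b|\operatorname{Re}s|},\qquad\operatorname{Re}u\ge0.\tag{4.2}$$

Fix $s_*>0$ such that $|f_0(s)-1|\le1/2$ for $\operatorname{Re}s\ge s_*$. Fix $\alpha_0\in(0,\pi/8]$ with $8b\sin\alpha_0\le a$, and write $\theta_\alpha=(\cos\alpha,\sin\alpha)$.

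A pair $(p,\theta)$, with $p\in\mathbb C^2$ and $\theta$ a real unit vector, is called *clear* if $G(p+u\theta)\ne0$ for $\operatorname{Re}u\ge0$. For a clear pair, choose a branch $\Phi(u)$ of $\log(G(p+u\theta)/c)$. Applying (3.1) to $K(1+u)-\log f(p+u\theta)$ gives

$$\Phi(u)=-u^2+O(|u|),\qquad|\arg u|\le2\pi/5,\quad |u|\to\infty .$$

Hence $\sqrt{-\Phi(u)}=u+O(1)$, and its derivative is $1+O(1/|u|)$ for $|\arg u|\le\pi/3$. It is therefore univalent on the convex set $S=\{|\arg u|<\pi/3,\ \operatorname{Re}u>K\}$ for large $K$.

By Rouché's theorem, for large $|w|$ with $|\arg w|\le3\pi/5$, the equation $\Phi(u)=-w$ has exactly one solution in $S$. This solution is simple, depends holomorphically on $w$, and satisfies

$$u(w)=\sqrt w+O(1).\tag{4.3}$$

For large positive integers $k$, put $P_k=p+u(2\pi ik)\theta$. Then $P_k\in\Sigma$ and $\nabla G(P_k)\ne0$, so $P_k$ lies on a unique component $\Sigma_k$ of $\Sigma$. We call an integer $\nu$ a *period* if $\Sigma_{k+\nu}=\Sigma_k$ for all large $k$. The periods form a subgroup of $\mathbb Z$.

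**Lemma 4.1.** *There is a path-connected family $\mathcal H$ of clear pairs that contains, for each edge and in its coordinates,*

- (i) *the pairs $((u_0,s),\theta_0)$ with $f_0(s)\ne0$;*
- (ii) *the pairs $((u_0,s),\theta_\alpha)$ with real $s\ge s_*$ and $0\le\alpha\le\alpha_0$,*

*whenever $u_0$ is real and sufficiently large, locally uniformly in $s$. Up to a shift of the index and finitely many terms, the sequence $(\Sigma_k)$ is the same for all pairs in $\mathcal H$. The multiplicity of any zero of $f_0$ is a period.*

*Proof.* The listed pairs are clear by (4.2). Those belonging to one edge can be joined to each other, because the complement of the zeros of $f_0$ is connected and increasing $u_0$ keeps a pair clear.

For type (A), consider a vertex of the convex hull. The real points $p$ at which its term of $f$ exceeds in modulus the sum of the moduli of the others form a convex set. For such $p$, and $\theta$ in the closed normal cone of the vertex, the pair $(p,\theta)$ is clear. This connected family contains pairs of the form (i) for both adjacent edges: take $s$ real, large and of the appropriate sign. So all edges are connected.

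Along a path of clear pairs we continue $\Phi$ continuously. The estimates leading to (4.3) are uniform along the path. For large $k$, the point $P_k$ therefore moves continuously through points of $\Sigma$ where $\nabla G\ne0$, and $\Sigma_k$ does not change.

Adding $2\pi i\nu$ to $\Phi$ shifts the index by $\nu$. This is what happens when $s$, in the family (i), goes once around a zero of $f_0$ of multiplicity $\nu$. ∎

From now on, the points $P_k$ and the periods refer to pairs in $\mathcal H$. The next lemma is a maximum principle argument in the spirit of the Hartogs continuity principle. It forces every component of $\Sigma$ into a region where one source dominates.

**Lemma 4.2.** *Let $X$ be a component of $\Sigma$ and $\alpha\in\mathbb R$. There are $z_j\in X$ and $R_j\to\infty$ such that $z_j/R_j$ converges to $e^{-i\alpha}(1,i)$ or to its complex conjugate.*

*Proof.* Use the coordinates $\zeta=e^{i\alpha}(u-is)/2$ and $\omega=e^{-i\alpha}(u+is)/2$. Then $Q=4\zeta\omega$, and the two points in question become $(1,0)$ and $(0,1)$. If the assertion fails, there is $\varepsilon\in(0,1)$ such that, for all large $R$, the curve $X/R$ misses the open bidiscs of radius $\varepsilon$ about both points.

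By Runge's theorem, there is a polynomial $P$ with $P(0)=1$ and $|P|\le1/4$ on $\{|\zeta|=1,\ |\zeta-1|\ge\varepsilon\}$. Choose $\eta\in(0,\varepsilon)$ with $|P|\le2$ on $\{|\zeta|\le\eta\}$, and put

$$H(\zeta,\omega)=P(\zeta)P(\omega)\,(1-\zeta\omega/2)^{-N}.$$

Consider the compact set of boundary points of the unit bidisc that lie outside the two small bidiscs and satisfy $\operatorname{Re}\zeta\omega\le0$. On this set,

$$|1-\zeta\omega/2|^2\ge1+|\zeta\omega|^2/4 .$$

Where $|\zeta\omega|\le\eta$, one coordinate has modulus 1 and the other has modulus at most $\eta$, so $|H|\le1/2$. We fix $N$ so large that $|H|\le1/2$ on the rest of the set as well.

On $X$ we have $|c|e^{\operatorname{Re}Q}=|f|\le Ke^{K|z|}$. Hence $\operatorname{Re}\zeta\omega\le K/R$ on the part of $X/R$ in the closed unit bidisc. For large $R$, it follows that $|H|\le2/3$ where $X/R$ meets the boundary. By the maximum principle, the same holds on the part of $X/R$ inside. But $H(z_0/R)\to1$ for any fixed $z_0\in X$, a contradiction. ∎

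**Lemma 4.3.** *Every component $X$ of $\Sigma$ equals $\Sigma_k$ for infinitely many $k$.*

*Proof.* Use edge coordinates. Since $f_0$ has zeros, there is a loop $\mathcal L$ based at $s_*$ along which $f_0$ has winding number $\nu\ge1$. Choose $\eta\in(0,1/2]$ with $|f_0|\ge2\eta$ on $\mathcal L$.

By Lemma 4.2, for a sequence of $R\to\infty$ there are points $(u_1,s_1)\in X$ with

$$u_1=R\,(\cos\alpha_0\mp i\sin\alpha_0+o(1)),\qquad s_1=R\,(\sin\alpha_0\pm i\cos\alpha_0+o(1)).$$

By almost periodicity, there is a real $T$ with the sign of $\operatorname{Im}s_1$ such that $|T|\ge|\operatorname{Im}s_1|$ and $|f_0(s+iT)-f_0(s)|\le\eta$ on $\mathcal L$.

Move $s$ horizontally from $s_1$ to $s_*+i\operatorname{Im}s_1$, then vertically to $s_*+iT$, and then $N$ times around $\mathcal L+iT$. Along this path, uniformly in $T$ and $N$,

$$|f_0(s)|\ge\eta,\qquad|\operatorname{Re}s|\le(\sin\alpha_0+o(1))R,\qquad|\operatorname{Im}s|\ge(\cos\alpha_0-o(1))R .$$

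For such $s$ and $\operatorname{Re}u\ge R/2$, (4.2) gives $|r|\le be^{-aR/4}$. Thus the principal branch $g(u,s)=\log(1+r/f_0)$ is uniformly $o(1)$.

Let $\Lambda$ be the branch of $\log(f_0(s)/c)-s^2$ along the path that starts at $u_1^2-g(u_1,s_1)$. Every solution of

$$u^2=\Lambda+g(u,s)\tag{4.4}$$

gives a point of $\Sigma$. We have $\operatorname{Re}\Lambda\ge(\cos2\alpha_0-o(1))R^2\ge R^2/2$, and so $\operatorname{Re}\sqrt\Lambda\ge R/\sqrt2$.

Fix a large $R$. By Rouché's theorem, (4.4) has exactly one solution with $|u-\sqrt\Lambda|<1$. It is simple, varies continuously along the path, and starts at $u_1$. We obtain a path in $\Sigma$ along which $\partial_uG\ne0$, and this path stays in $X$.

At its end, $s=s_*+iT$ and $\Lambda=\Lambda_0+2\pi i\nu N$, with $\Lambda_0$ independent of $N$. On the line $s=s_*+iT$, the function $-u^2+\Lambda_0+g$ is a branch of $\log(G/c)$. So for large $N$ the endpoint is the point $P_{\nu N}$ of a pair of the form (i). ∎

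A multiple zero of $f_0$ may split into several branches of $\{f=0\}$ that are exponentially close to each other. The next lemma shows that they can be encircled one at a time.

**Lemma 4.4.** *Let $\tau$ have type (A), and let $f$ vanish to order $\mu$ along a component $Y$ of its zero set. Then $\mu$ is a period.*

*Proof.* **Step 1: $Y$ runs to infinity along the normal of an edge.** The function $\operatorname{Re}z$ is unbounded on $Y$. Otherwise $e^Q$ would tend to zero at infinity on $Y$, contradicting the maximum principle.

Choose $z_j\in Y$ such that $|\operatorname{Re}z_j|\to\infty$ and the directions of $\operatorname{Re}z_j$ converge. The limit is the normal of an edge, since otherwise a single term of $f$ would dominate at $z_j$. In the coordinates of this edge, $z_j=(u_j,s_j)$ with $\operatorname{Re}u_j\to+\infty$ and $\operatorname{Re}s_j=o(\operatorname{Re}u_j)$. By (4.2), $f_0(s_j)\to0$. Hence $\operatorname{Re}s_j$ is bounded.

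After passing to a subsequence, $f_0(s_j+\cdot)$ converges locally uniformly to a non-zero exponential sum. Choose $\rho\in(0,1/2)$ such that the limit has no zero on $|s|=\rho$. There is $u_0>0$ such that, for all large $j$, neither $f_0$ nor $f$ vanishes when $\operatorname{Re}u\ge u_0$ and $|s-s_j|=\rho$.

Fix such a $j$ with $\operatorname{Re}u_j>u_0$. Put $D=\{|s-s_j|<\rho\}$ and $\Pi=\{\operatorname{Re}u>u_0\}$. The projection of the non-empty curve $Y\cap(\Pi\times D)$ to $\Pi$ is proper, and hence onto. We are therefore free to increase $u_0$ below.

**Step 2: the branches of the zero set.** Write $f=UW$ on $\Pi\times D$, where $U$ has no zeros and $W$ is a monic polynomial in $s$ with all its roots in $D$. As $\operatorname{Re}u\to\infty$, we have $f\to f_0$ uniformly on $\overline D$. The roots then converge to those of $f_0$, and $U$ converges uniformly to a function without zeros on $\overline D$. We may thus assume that $\log U$ is bounded, and that the roots stay in a compact subset of a disc $D''$, where $D''\Subset D'\Subset D$.

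For type (A), $f=f_0(s)+\sum_ie^{-\lambda_iu}f_i(s)$ is a finite sum with all $\lambda_i>0$. The power sums of the roots,

$$p_n(u)=\frac1{2\pi i}\int_{\partial D}s^n\,\frac{\partial_sf}{f}\,ds,$$

are therefore convergent power series in the quantities $e^{-\lambda_iu}$ when $\operatorname{Re}u$ is large.

Let $d$ be the largest number of distinct roots of $W(u,\cdot)$, and put $\Delta=\det(p_{i+l})_{0\le i,l<d}$. Where there are $d$ distinct roots $\xi_i$, with multiplicities $\mu_i$, we have

$$\Delta=\prod_i\mu_i\prod_{i<l}(\xi_i-\xi_l)^2 .$$

Where there are fewer, $\Delta=0$. Since $\Delta$ is a non-zero absolutely convergent Dirichlet series, it is asymptotic to its leading term as $\operatorname{Re}u\to\infty$.

After increasing $u_0$, there are thus exactly $d$ distinct roots throughout $\Pi$. They are holomorphic functions of $u$, and

$$W=\prod_{i=1}^d(s-\xi_i(u))^{\mu_i},\qquad e^{-K\operatorname{Re}u}\le|\xi_i-\xi_l|<1\quad(i\ne l).\tag{4.5}$$

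The graph of one of them, say $\xi_1$, lies in $Y$. Hence $\mu_1=\mu$.

The function $-\log|\xi_i-\xi_l|$ is positive and harmonic in $\Pi$, and is at most $K\operatorname{Re}u$. Harnack's gradient estimate and Cauchy's estimate give, for $\operatorname{Re}u>2u_0$,

$$|\xi_i'-\xi_l'|\le K|\xi_i-\xi_l|,\qquad|\xi_i'|\le K/\operatorname{Re}u.\tag{4.6}$$

**Step 3: a flow that adjusts $\log G$.** On $\Omega=\{\operatorname{Re}u>2u_0,\ s\in D',\ G\ne0\}$, define

$$t_l=\frac{|s-\xi_l|^{-2}}{\sum_i|s-\xi_i|^{-2}},\qquad\chi=\sum_lt_l\xi_l',\qquad V=\partial_u+\chi\,\partial_s .$$

Since $t_l|s-\xi_l|\le\min_i|s-\xi_i|$, (4.6) gives

$$|\chi-\xi_i'|\le K\sum_lt_l\big(|s-\xi_l|+|s-\xi_i|\big)\le K|s-\xi_i|.$$

Consequently, uniformly on $\Omega$,

$$V\log G=-2u-2s\chi+V\log U+\sum_i\mu_i\frac{\chi-\xi_i'}{s-\xi_i}=-2u+O(1).\tag{4.7}$$

For $\omega\in\mathbb C$ and large $\operatorname{Re}u$, consider the smooth differential equation

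$$(\dot u,\dot s)=\frac{\omega}{V\log G}\,(1,\chi).\tag{4.8}$$

Along its solutions, $\log G$ changes at the constant rate $\omega$. Suppose that the initial point lies in $\Omega$, with $\operatorname{Re}u\ge R-1$ and $s\in\overline{D''}$, and that $|\omega|=O(R)$. By (4.6) and (4.7), in unit time $u$ moves by $O(1)$ and $s$ by $O(1/R)$. Also, $|G|$ stays bounded away from zero along each solution. For large $R$, the solution therefore exists in $\Omega$ for unit time. It depends continuously on $\omega$ and on the initial point.

**Step 4: joining $P_k$ to $P_{k+\mu}$.** Fix $s_0\in\partial D''$, so that $f_0(s_0)\ne0$. Let $P_k=(v_k,s_0)$ be the points belonging to a pair of the form (i) on the line $s=s_0$. Take $k$ large and put $R=\operatorname{Re}v_k$.

Keep $u=v_k$ fixed, and draw about each root a circle of radius $\frac13e^{-KR}$, with $K$ as in (4.5). Move $s$ from $s_0$ along the segment towards $\xi_1$, making a detour along any of these circles that is in the way. Go once around the circle about $\xi_1$, and return by the same route.

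Along this loop, each $\log|s-\xi_i|$ is $O(R)$ and each $\arg(s-\xi_i)$ has variation $O(1)$. Continue $\Phi=\log(G/c)$ from its initial value $-2\pi ik$. It stays within $O(R)$ of this value and ends at $-2\pi ik+2\pi i\mu$. Now follow the solution (4.3) as $w$ goes from $2\pi ik$ to $2\pi i(k+\mu)$. This moves $u$ by $o(1)$, and we arrive at $P_{k+\mu}$ with $\Phi=-2\pi ik$.

Apply to each point of the combined path the time-one map of (4.8), with $\omega=-2\pi ik-\Phi$ evaluated at that point. The endpoints do not move. The result is a path in $\Sigma$ from $P_k$ to $P_{k+\mu}$, along which $\nabla G\ne0$ by (4.7). Hence $\Sigma_k=\Sigma_{k+\mu}$. ∎

**Proof of Theorem 2.3.** The index $m$ is a period. For type (B) this follows from Lemma 4.1, because $f_0$ has simple zeros. For type (A) it follows from Lemma 4.4, because $m$ is the greatest common divisor of the orders $\mu$.

By Lemma 4.3, there are at most $m$ components, and each contains points where $\nabla G\ne0$. On the other hand, $G_0$ is constant on each component. It takes $m$ different values at the points $P_k$, since it is a constant multiple of $e^{\Phi/m}$ on their half-plane. So there are exactly $m$ components. ∎

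Theorem 2.3 will allow us to divide a competing image by $G-c$. To identify the quotient, we use the Phragmén–Lindelöf argument familiar from Hardy's uncertainty principle [6].

**Lemma 4.5.** *If $H$ is entire and $|H(z)(G(z)-c)|\le Ke^{|\operatorname{Im}z|^2}$ on $\mathbb C^2$, then $H$ is constant.*

*Proof.* In edge coordinates, fix $0<\alpha\le\alpha_0$. Then $G(t\theta_\alpha)=e^{-t^2}f(t\theta_\alpha)$, and $f(t\theta_\alpha)\to1$ uniformly as $\operatorname{Re}t\to+\infty$. Choose $t_0>0$ such that $|f(t\theta_\alpha)|\ge1/2$ on $\operatorname{Re}t=t_0$.

The entire function $h(t)=H((t_0+t)\theta_\alpha)$ has order at most 2 and is bounded on the imaginary axis. In the two sectors $|\arg(\pm t)|\le\pi/8$, the function $G((t_0+t)\theta_\alpha)$ tends to zero at infinity. Since $c\ne0$, we get $|h(t)|\le Ke^{(\operatorname{Im}t)^2}$ there.

Let $0<\phi<\pi/8$. The function $h(t)\exp(\frac i2t^2\tan\phi)$ is bounded on the rays $\arg t=\phi$ and $\arg t=\pi/2$ by a constant independent of $\phi$. The angle between the rays is less than $\pi/2$, so the same bound holds between them. Letting $\phi\to0$, we see that $h$ is bounded in the first quadrant. The other quadrants are treated by reflection.

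Hence $h\equiv H(0)$. As $\alpha$ varies, this gives $H=H(0)$ on an open subset of $\mathbb R^2$, and therefore everywhere. ∎

**Lemma 4.6.** *Let $F=e^{-\kappa Q}\varphi$, with $\kappa>0$ and $\varphi$ entire of exponential type. If $F$ is constant on a component of $\Sigma$, then $G\nabla F=\kappa F\nabla G$.*

*Proof.* Fix $(p,\theta)\in\mathcal H$ and a period $\nu\ge1$. Put $\Psi(w)=F(p+u(w)\theta)$ on the half-plane $\operatorname{Re}(e^{-i\pi/10}w)>K$, with $K$ large. By (4.3),

$$|\Psi(w)|\le\exp\big(-\kappa\operatorname{Re}w+K(1+|w|)^{1/2}\big).\tag{4.9}$$

For large $K'$, the function

$$e^{\kappa w-K'\sqrt w}\,\big(\Psi(w+2\pi i\nu)-\Psi(w)\big)$$

is therefore bounded in this half-plane. By Lemma 4.3, it vanishes at $w=2\pi ik$ for all large $k$ in some residue class modulo $\nu$. These points tend to infinity non-tangentially and violate the Blaschke condition. So the function is zero, and $\Psi$ has period $2\pi i\nu$.

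Any $w\in\mathbb C$ can be moved into the half-plane by a multiple of $2\pi i\nu$ of size $O(1+|w|)$. Thus $\Psi$ extends to an entire periodic function that satisfies (4.9) everywhere. The coefficients of its expansion $\sum_{n\in\mathbb Z}c_ne^{-nw/\nu}$ obey

$$|c_n|\le\exp\big((n/\nu-\kappa)x+K(1+|x|)^{1/2}\big)\qquad\text{for all }x\in\mathbb R .$$

They vanish unless $n/\nu=\kappa$. Hence $\Psi$ is a multiple of $e^{-\kappa w}$.

Since $G(p+u(w)\theta)=ce^{-w}$, we obtain $G\,\partial_\theta F=\kappa F\,\partial_\theta G$ on the line $p+\mathbb C\theta$, and in particular at $p$. The pairs (ii) of Lemma 4.1 supply an open set of real points $p$ and an arc of directions $\theta$. The assertion follows by analyticity. ∎

We now return to arbitrary $q\ge2$. In the next two proofs, $p$ and $\mathcal O$ are as in Lemma 3.2. For $E\in\mathcal O$, the set $\Gamma\cap E$ is bounded and infinite, because a finite set cannot disconnect a disc.

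**Proof of Theorem 2.1.** (a) Let $G_\sigma=c'$ on $\Gamma$, and take $E\in\mathcal O$ with $m(\tau_E)=1$. By Theorem 2.3, the quotient $(G_\sigma-c')/(G_\tau-c)$ is entire on the complexification of $E$. By (2.1) and Lemma 4.5, it is a constant $\lambda$. Evaluating at $p$ shows that $\lambda$ does not depend on $E$.

By Lemma 3.2 and continuity, $G_\sigma-c'=\lambda(G_\tau-c)$ on an open set, and hence on $\mathbb R^q$. Both images vanish at infinity, so $G_\sigma=\lambda G_\tau$. Taking Fourier transforms gives $\sigma=\lambda\tau$.

(b) By Lemma 3.1, $G_0$ is a finite real combination of translates of $e^{-|x|^2/m}$. This Gaussian is the image under (1.1) of a constant multiple of $e^{-|y|^2/(m-1)}dy$. Since $G_0$ has constant sign in $B$ and $|G_0|^m=|G_\tau|$, it is a non-zero constant on $\Gamma$. Rescaling the resulting measure gives $\sigma$. ∎

**Proof of Theorem 2.2.** Let $E\in\mathcal O$. One of the finitely many components in Theorem 2.3 contains infinitely many points of $\Gamma\cap E$, so $F$ is constant on it. By Lemma 4.6,

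$$G_\tau(x)\,(x-p)\cdot\nabla F(x)=\kappa F(x)\,(x-p)\cdot\nabla G_\tau(x)$$

on every $E\in\mathcal O$, and hence everywhere. Near $p$, a branch of $F/G_\tau^\kappa$ is thus constant along rays from $p$, and so is constant.

It follows that $dF/F=\kappa\,dG_\tau/G_\tau$ on $\mathbb C^q$. Comparing residues shows that $\kappa\mu$ is an integer whenever $G_\tau$ vanishes to order $\mu$ along a component of its zero set. So $\kappa m$ is an integer, and $F/G_0^{\kappa m}$ is constant. ∎

**Proof of Theorem 2.4.** Put $\varphi=f_\sigma-f_\tau$ and

$$N(\varphi)=\max\{|\partial^k\varphi(0)|:0\le k_1,\dots,k_q<2L\}.$$

In each variable, $\varphi$ and its derivatives satisfy a monic linear differential equation of order $2L$, with constant coefficients bounded in terms of $\mathcal M$. Applying Gronwall's inequality in one variable at a time gives

$$|\varphi(z)|\le KN(\varphi)e^{K|z|},\tag{4.10}$$

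with $K$ depending only on $\mathcal M$. It therefore suffices to prove $N(\varphi)\le A(\delta+\epsilon)$.

If this fails, there are pairs $\tau_j,\sigma_j$ satisfying the hypotheses, with $\eta_j=\delta_j+\epsilon_j=o(N(\varphi_j))$. In particular, $\eta_j\to0$. After passing to a subsequence, $\tau_j\to\tau\in\mathcal K$. By (4.10), we may also assume that $\varphi_j/N(\varphi_j)$ converges locally uniformly to an entire function $\varphi$ of exponential type, with $N(\varphi)=1$.

There is $x_0\in B$ with $G_\tau(x_0)=c$ and $\nabla G_\tau(x_0)\ne0$. Indeed, on a plane from Lemma 3.2 the level set has infinitely many points in $B$, and by Theorem 2.3 only finitely many of them are critical. Choose a unit vector $e$ and a ball $B'\subset B$ about $x_0$ such that $\partial_eG_{\tau_j}\ge a_0>0$ on $B'$ for all large $j$.

Let $x\in B'$ with $G_\tau(x)=c$. There are points $x_j\to x$ with $G_{\tau_j}(x_j)=c$. Choose sampling points $y_j^\pm$ within $\delta_j$ of $x_j\pm K_1\eta_je$. The images of measures in $\mathcal M$ are uniformly Lipschitz, so for a sufficiently large fixed $K_1$,

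$$\pm\big(G_{\tau_j}(y_j^\pm)-c\big)>\epsilon_j .$$

The recorded signs at $y_j^\pm$ must then be $\pm1$. Hence $\pm(G_{\sigma_j}(y_j^\pm)-c)\ge-\epsilon_j$, and the Lipschitz bound gives $|G_{\sigma_j}(x_j)-c|\le K\eta_j$. Thus $\varphi_j(x_j)=O(\eta_j)$, and so $\varphi(x)=0$.

We have shown that $e^{-Q}\varphi$ vanishes on $\{x\in B':G_\tau(x)=c\}$. By Theorem 2.2, $e^{-Q}\varphi=\lambda G_\tau$. Then $\lambda c=0$, so $\varphi\equiv0$. This contradicts $N(\varphi)=1$. ∎

## 5. Applications

### 5.1 Fluorescence microscopy

The gain, the constant background and the response curve of a camera are often poorly calibrated. If the response is strictly increasing, none of them changes the family of isophotes. By Theorem 2.2, the boundary of a single segmentation mask determines a cluster of two or more fluorophores, up to a common factor in the intensities. When the threshold is known, Theorem 2.4 shows that the error caused by binary sampling is at most proportional to the spacing of the samples.

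### 5.2 Observational astronomy

Consider a saturated image of two or more stars, no three of them collinear, under Gaussian seeing of unknown width. By Theorem 2.2, any arc of the boundary of the saturated region determines the seeing, the positions of the stars and their relative brightness. By Theorem 2.1, no nebula or galaxy of finite total luminosity, however extended, produces the same arc under the same seeing. By contrast, the outline of a single star can be imitated by a ring.

### 5.3 Heat diffusion

After scaling, $G_\tau$ is the temperature at a fixed positive time generated by the initial heat content $\tau$. For admissible $\tau$ of index 1, a piece of one isotherm at one instant determines $\tau$ among all finite measures, provided that the temperature on it is known and non-zero and is crossed there.

### 5.4 Exponential sums and Gaussian networks

By (1.2), a multivariate real exponential sum $f$ with at least two terms can be separated from comparisons alone. The sign of $f(x)-ce^{|x|^2}$, with $c\neq0$, determines $f$ from any ball in which it takes both values. In the language of radial basis function networks [8], consider a classifier $\operatorname{sign}\big(\sum_\ell a_\ell e^{-|x-x_\ell|^2}-c\big)$ with at least two centers and non-zero bias. Any patch of its decision boundary determines all the centers $x_\ell$ and all the ratios $a_\ell/c$.

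## References

1. B. Allen and M. Kon, *The Marr conjecture and uniqueness of wavelet transforms*, arXiv:1401.0542.
2. E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.
3. C. K. Chui and H. N. Mhaskar, *A unified method for super-resolution recovery and real exponential-sum separation*, arXiv:1707.09428.
4. S. R. Curtis, S. Shitz and A. V. Oppenheim, *Reconstruction of nonperiodic two-dimensional signals from zero crossings*, IEEE Trans. Acoust. Speech Signal Process. 35 (1987), 890–893.
5. A. Eftekhari, T. Bendory and G. Tang, *Stable super-resolution of images: theoretical study*, Inf. Inference 10 (2021), 161–193.
6. G. H. Hardy, *A theorem concerning Fourier transforms*, J. London Math. Soc. 8 (1933), 227–231.
7. B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.
8. T. Poggio and F. Girosi, *Networks for approximation and learning*, Proc. IEEE 78 (1990), 1481–1497.
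9. J. F. Ritt, *Algebraic combinations of exponentials*, Trans. Amer. Math. Soc. 31 (1929), 654–679.
10. L. A. Rubel, W. A. Squires and B. A. Taylor, *Irreducibility of certain entire functions with applications to harmonic analysis*, Ann. of Math. 108 (1978), 553–567.
11. G. Schiebinger, E. Robeva and B. Recht, *Superresolution without separation*, arXiv:1506.03144.
12. A. L. Yuille and T. Poggio, *Fingerprints theorems for zero crossings*, J. Opt. Soc. Amer. A 2 (1985), 683–692.
13. A. Zakhor and A. V. Oppenheim, *Reconstruction of two-dimensional signals from level crossings*, Proc. IEEE 78 (1990), 31–55.
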